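# Deciding RDF Query Completeness with Projection and Unnested Negation under Bag Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Completeness statements record which parts of an RDF graph are known in full. Darari, Razniewski, Prasojo and Nutt showed that deciding whether a graph and its statements fix the answers of a conjunctive query is $\Pi^P_2$-complete. We extend their theorem, under the same bag semantics, to queries with projection, union, inequalities and unnested NOT EXISTS. Such a query can gain and lose solutions in ways that cancel. We prove that if its answers can change at all, then adding logarithmically many triples in the size of the graph already changes them. This gives a sound and complete check. The problem is $\mathsf{C}_=\mathsf{P}^{\mathsf{NP}}$-complete. For a fixed query and fixed statements it can be solved in time $|G|^{O(\log|G|)}$, which is optimal under the Exponential Time Hypothesis. Decidability extends to nested tests without variables of their own. It fails if nested tests introduce variables, and it fails for a single NOT EXISTS with DISTINCT.

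## 1 Introduction

RDF sources are read under the open-world assumption, although many of them cover particular topics exhaustively. A shipping register, for example, may list every post on every vessel while knowing little about who is on board today. A user who queries it would like to know whether the missing facts could affect the result. This matters most for queries with negation, since a missing fact can then invalidate an answer as well as conceal one.

Darari et al. [1] formalized the question as *completeness entailment*: does a query return the same bag of answers over all extensions of a given graph that respect given completeness statements? Their main theorem is a sound and complete check for conjunctive queries, for which the problem is $\Pi^P_2$-complete. They left negation to future work. The journal version [2] refines the complexity analysis and characterizes soundness for graph patterns with negation, by a reduction to conjunctive completeness.

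These results do not settle the combination of negation and projection. After projection, different solutions contribute to the same answer, so the loss of one can be offset by the gain of another. To our knowledge, decidability was open even for a single NOT EXISTS.

We call a query *flat* if it is a projection of a union of basic graph patterns, each filtered by a Boolean combination of equalities and unnested EXISTS tests. A *shallow* query may also use nested tests that have no variables of their own. Our contributions are these:

1. We give a sound and complete check for shallow queries under bag semantics. For a flat query $Q$ and a graph $G$, it suffices to inspect extensions by $O(|Q|^2\log(|G|+|Q|))$ triples (Theorem 1).
2. We prove matching lower bounds on combined and data complexity. The one on the data complexity of flat queries assumes the Exponential Time Hypothesis, ETH (Theorems 2 and 3, Proposition 2).
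3. We show that DISTINCT makes the problem undecidable, as do nested tests with variables of their own (Theorem 4).

In the summary below, data complexity means that the query and the statements are fixed. Its lower bounds hold for suitable fixed choices.

| Queries | Combined complexity | Data complexity |
|---|---|---|
| Conjunctive [1,2] | $\Pi^P_2$-complete | in P |
| Flat, no projection | $\Pi^P_2$-complete | in P |
| Flat | $\mathsf{C}_=\mathsf{P}^{\mathsf{NP}}$-complete | time $\lvert G\rvert^{O(\log\lvert G\rvert)}$, optimal under ETH |
| Shallow | $\mathsf{C}_=\mathsf{P}^{\mathsf{NP}}$-complete | coNP-complete |
| Flat with DISTINCT | undecidable | undecidable |
| Nested tests with own variables | undecidable | undecidable |

Section 2 illustrates the cancellation effect, and Section 3 fixes the definitions. Section 4 develops the check. Sections 5 and 6 prove the lower bounds and undecidability. Sections 7 to 9 contain related work, a discussion and conclusions.

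## 2 Motivating Scenario

A ferry has two posts. Ida is its master and Jon is its mate. The mate yields command to Ida whenever she is aboard. The graph records these facts, and also that Jon is aboard:

```
(ferry, post, master)    (master, heldBy, ida)    (mate, yieldsTo, ida)
(ferry, post, mate)      (mate, heldBy, jon)      (jon, is, aboard)
```

The following query $Q_0$ returns a ship once for each of its posts that is in command.

```
SELECT ?ship WHERE {
  ?ship post ?p .  ?p heldBy ?a .  ?a is aboard .
  FILTER NOT EXISTS { ?p yieldsTo ?c .  ?c is aboard } }
```

Three statements $C_1,C_2,C_3$ declare the graph complete for the predicates *post*, *heldBy* and *yieldsTo*. Nothing is declared about who is aboard.

Over the graph, the ferry is returned once, through the mate. If Ida is in fact aboard, this solution disappears and a solution through the master appears. Either way the ferry is returned exactly once, so $Q_0$ is complete.

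Neither the positive pattern nor the negated one is complete, and no single solution survives in all extensions. The guarantee comes from an identity between counts. In larger graphs, such an identity can hold for all small extensions and fail for a larger one. Our main task is to bound how late it can first fail.

## 3 Formal Framework

We use the framework of [1] with a larger query language. Logarithms are to base 2.

*RDF and SPARQL.* Let $I$, $L$ and $V$ be disjoint infinite sets of IRIs, literals and variables. The elements of $I\cup L$ are *terms*. A *graph* is a finite subset of $I\times I\times(I\cup L)$. A *basic graph pattern* (BGP) is a finite set of triple patterns, which may have variables in any position. For a BGP $P$ and a graph $H$, the set $[\![P]\!]_H$ consists of the mappings $\mu$ with domain $\mathrm{var}(P)$ and $\mu P\subseteq H$.

*Queries with Negation.* A *condition* is a Boolean combination of triple patterns and of equalities between variables or terms. Under a mapping, a triple pattern is true over $H$ if its instance lies in $H$. Equality means identity of terms.

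A *test* for $P$ is an expression $\mathrm{EXISTS}(N,\psi)$, where $N$ is a BGP and $\psi$ is a condition with variables in $\mathrm{var}(P\cup N)$. It holds for $\mu\in[\![P]\!]_H$ if $\mu$ has an extension $\nu$ to $\mathrm{var}(P\cup N)$ such that $\nu N\subseteq H$ and $\psi$ is true under $\nu$ over $H$. We call $\nu$ a *witness*. We omit $\psi$ when it is *true*. Ordinary filters are tests with $N=\emptyset$.

**Definition 1 (Shallow, Flat and Simple Queries).** A *block* is a pair $(P,\varphi)$ of a BGP and a Boolean combination of tests for it. A *shallow query* $Q$ consists of a finite set $W$ of variables and a list of blocks $(P_1,\varphi_1),\dots,(P_b,\varphi_b)$. It is *flat* if none of its conditions contains a triple pattern. It is *simple* if it has just one block, of the form $(P,\neg\mathrm{EXISTS}(N))$.

In SPARQL, a triple pattern inside a condition is written as a nested EXISTS without variables of its own.

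A *solution* of $Q$ over $H$ is a pair $(i,\mu)$ such that $\mu\in[\![P_i]\!]_H$ and $\varphi_i$ holds for $\mu$. The bag $[\![Q]\!]_H$ contains one copy of the restriction $\mu|_W$ for each solution $(i,\mu)$. The variables of $P_i$ outside $W$ are *hidden*. The query $Q_0$ is simple and has two hidden variables.

*Completeness Statements.* A statement has the form $\mathit{Compl}(P_C)$ for a non-empty BGP $P_C$. It is an *SP-statement* if $P_C=\{(a,p,?o)\}$ for IRIs $a,p$.

**Definition 2 (Valid Extension).** Given a graph $G$ and a finite set $\mathcal C$ of statements, a graph $G'\supseteq G$ is a *valid extension* if $\mu P_C\subseteq G$ for every $\mathit{Compl}(P_C)\in\mathcal C$ and every $\mu\in[\![P_C]\!]_{G'}$.

Validity is *downward closed*: if $G'$ is valid and $G\subseteq H\subseteq G'$, then $H$ is valid.

**Definition 3 (Completeness Entailment).** We write $\mathcal C,G\models\mathit{Compl}(Q)$ if $[\![Q]\!]_{G'}=[\![Q]\!]_G$ as bags for every valid extension $G'$. A valid extension that violates this equality is a *counterexample*.

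This is the definition of [1]. With negation it excludes both gaining and losing answers.

*Counting Classes.* A function is in $\#\mathsf P^{\mathsf{NP}}$ if it counts the accepting runs of a nondeterministic polynomial-time machine with an NP oracle. The class $\mathsf C_=\mathsf P^{\mathsf{NP}}$ consists of the languages $\{z\mid f_0(z)=f_1(z)\}$ with $f_0,f_1\in\#\mathsf P^{\mathsf{NP}}$. It lies between $\Pi^P_2$ and PSPACE.

A problem that is hard for this class is outside the polynomial hierarchy unless the hierarchy collapses. Indeed, $\mathsf{PH}\subseteq\mathsf P^{\#\mathsf P}$ by Toda's theorem [5], and a value of a $\#\mathsf P$ function can be guessed and then verified by one equality test.

## 4 Checking Completeness Entailment

We first prove an inequality about set functions. We then use it to bound minimal counterexamples, which yields the algorithm.

### 4.1 Preliminaries

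Fix an integer $s\ge1$ and put $q=2^{1/s}$. Let $U$ be a finite set.

**Definition 4 (Avoidance Function).** Let $\mathcal F$ be a family of subsets of $U$, each with at most $s$ elements. Its *avoidance function* $h\colon2^U\to\{0,1\}$ has $h(X)=1$ exactly when $X$ contains no member of $\mathcal F$.

Think of $X$ as a set of added triples and of $h$ as a NOT EXISTS test. A product of avoidance functions is the avoidance function of the union of their families. The constant 1 is that of the empty family.

For $f\colon 2^U\to\mathbb R$, define the *signed mean*
$$E_U[f]=\sum_{X\subseteq U}q^{|X|}(1-q)^{|U\setminus X|}f(X).$$
This is the formula for the expectation over a random subset, used at a "probability" $q>1$. It is linear and satisfies $E_U[1]=1$. It gives the full set the exponentially large weight $q^{|U|}$, yet it stays bounded on avoidance functions.

**Lemma 1 (Signed Mean).** Every avoidance function $h$ satisfies $|E_U[h]|\le1$.

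*Proof.* We use induction on $|U|$. Let $\mathcal F$ be the family of $h$. If $\mathcal F=\emptyset$ then $h=1$, and if $\emptyset\in\mathcal F$ then $h=0$. These cases cover $U=\emptyset$.

Otherwise choose $\{e_1,\dots,e_r\}\in\mathcal F$, with $1\le r\le s$. Every $X$ with $h(X)=1$ misses some $e_j$, and we group these sets by the least such $j$. Put $U_j=U\setminus\{e_1,\dots,e_j\}$ and $h_j(Y)=h(Y\cup\{e_1,\dots,e_{j-1}\})$ for $Y\subseteq U_j$. Then
$$E_U[h]=\sum_{j=1}^r q^{j-1}(1-q)\,E_{U_j}[h_j].$$
The function $h_j$ is the avoidance function of $\{F\cap U_j\mid F\in\mathcal F,\ e_j\notin F\}$. By induction,
$$|E_U[h]|\le\sum_{j=1}^r q^{j-1}(q-1)=q^r-1\le1.\qquad\square$$

*Example 1.* By Lemma 1, writing the indicator of $X=U$ as a signed sum of avoidance functions takes at least $2^{|U|/s}$ summands. This is exact when $s$ divides $|U|$. Partition $U$ into sets $F_j$ of size $s$, let $h_j$ be the avoidance function of $\{F_j\}$, and expand $\prod_j(1-h_j)$.

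**Lemma 2 (First Change).** Let $|U|=m\ge1$ and $f=f_1+\dots+f_M$, where each $f_j\colon 2^U\to\{0,1\}$ is a Boolean combination of at most $s$ avoidance functions. Suppose that $f(X)=f(\emptyset)$ for all $X\subsetneq U$, and that $f(U)\ne f(\emptyset)$. Then $2^{m/s}\le4^sM$.

*Proof.* Let $f_j$ be a Boolean combination of $h_1,\dots,h_t$, with $t\le s$. Write it as a sum, over the satisfying rows of its truth table, of products with factors $h_i$ or $1-h_i$. Multiplying out gives at most $3^t$ products of avoidance functions, each with sign $\pm1$. Hence $|E_U[f_j]|\le3^s$ by Lemma 1.

The function $f-f(\emptyset)$ vanishes except at $U$, where its value is a non-zero integer. Since $0\le f(\emptyset)\le M$, we obtain
$$q^m\le\bigl|E_U[f]-f(\emptyset)\bigr|\le(3^s+1)M\le4^sM.\qquad\square$$

### 4.2 Algorithm for Checking Completeness Entailment

Let $Q$ be a shallow query, $G$ a graph and $\mathcal C$ a set of statements. We use the following parameters.

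- $s\ge2$ is the least integer such that $Q$ has at most $2^s$ blocks, and each block has at most $s$ variables, at most $s$ triple patterns and fewer than $s$ tests. Variables and patterns inside tests are counted. Thus $s=O(|Q|)$.
- $v\le s$ is the largest number of hidden variables in a block.
- $K$ is the set of terms occurring in $G$ or $Q$, and $n=|K|$.
- $k=s^2\bigl(10+4\lceil\log(n+s)\rceil\bigr)$ if $v>0$, and $k=3s^2$ if $v=0$.

**Proposition 1 (Small Counterexamples).** Let $G'$ be a counterexample that is minimal under inclusion.

(a) At most $k$ terms of $G'$ lie outside $K$.

(b) If $Q$ is flat, then $|G'\setminus G|\le k$.

*Proof.* For each part we choose a set $U$ and graphs $H_X$ for $X\subseteq U$.

- For (a), $U$ is the set of terms of $G'$ outside $K$, and $H_X$ consists of the triples of $G'$ whose terms all lie in $K\cup X$.
- For (b), $U=G'\setminus G$ and $H_X=G\cup X$.

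We must show that $m=|U|$ is at most $k$, and may assume $m\ge1$. In both cases $G'$ has at most $n+3m$ terms, $H_U=G'$, and $G\subseteq H_X\subsetneq G'$ for $X\subsetneq U$. Downward closure and minimality give $[\![Q]\!]_{H_X}=[\![Q]\!]_G$ for all $X\subsetneq U$.

Choose a mapping $\rho$ whose multiplicities in $[\![Q]\!]_G$ and $[\![Q]\!]_{G'}$ differ. Let $f(X)$ be its multiplicity in $[\![Q]\!]_{H_X}$. Then $f$ is constant on the proper subsets of $U$ and has a different value at $U$.

Call $(i,\mu)$ a *candidate* if $\mu\in[\![P_i]\!]_{G'}$ and $\mu|_W=\rho$. There are at most $2^s(n+3m)^v$ candidates. We have $f=\sum f_{i,\mu}$, summed over the candidates, where $f_{i,\mu}(X)$ indicates whether $(i,\mu)$ is a solution over $H_X$. We claim that $f_{i,\mu}$ is a Boolean combination of avoidance functions, one for $P_i$ and one for each test of $\varphi_i$.

In case (b), $\mu P_i\subseteq H_X$ holds exactly when $X$ contains $\mu P_i\setminus G$. The conditions of a flat query do not depend on the graph. So a test $\mathrm{EXISTS}(N,\psi)$ holds over $H_X$ exactly when $X$ contains $\nu N\setminus G$ for some witness $\nu$ over $G'$. All these sets have at most $s$ elements.

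In case (a), $\mu P_i\subseteq H_X$ holds exactly when $X$ contains $\mathrm{ran}(\mu)\cap U$. If it does not, then $f_{i,\mu}(X)=0$, so suppose it does. A witness over $H_X$ maps $P_i\cup N$ into $H_X$, and therefore has its range in $K\cup X$. Any mapping with range in $K\cup X$ instantiates the patterns of $N$ and $\psi$ using only terms of $K\cup X$, and on such triples $H_X$ and $G'$ agree. So the test holds over $H_X$ exactly when $X$ contains $\mathrm{ran}(\nu)\cap U$ for some witness $\nu$ over $G'$. Again all these sets have at most $s$ elements. This proves the claim.

Lemma 2 now gives
$$2^{m/s}\le8^s(n+3m)^v.\tag{1}$$
If $v=0$, then $m\le3s^2$. Otherwise put $x=m/s^2$. We may assume $x\ge4$, so that $x\le2^{x/2}$. Taking $s$-th roots in (1) and using $v\le s$ yields
$$2^x\le8(n+3s^2x)\le24(n+s)^2x\le24(n+s)^2\,2^{x/2}.$$
Thus $x\le2\log24+4\log(n+s)<10+4\log(n+s)$, and $m\le k$. $\square$

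Let $D$ consist of the terms of $\mathcal C$, $G$ and $Q$, together with $k$ further IRIs and $k$ further literals. Define $\mathit{ext}(Q,\mathcal C,G)$ as the set of valid extensions that use only terms of $D$ and, if $Q$ is flat, add at most $k$ triples to $G$. The algorithm enumerates this finite set, evaluates $Q$ over each member, and compares the result with $[\![Q]\!]_G$.

**Theorem 1 (Completeness Entailment Check for Shallow Queries).** For every shallow query $Q$, finite set $\mathcal C$ of statements and graph $G$,
$$\mathcal C,G\models\mathit{Compl}(Q)\quad\text{iff}\quad[\![Q]\!]_{G'}=[\![Q]\!]_G\ \text{ for all }G'\in\mathit{ext}(Q,\mathcal C,G).$$

*Proof.* The forward direction is immediate. If the entailment fails, take a minimal counterexample $G'$. By Proposition 1(a), some permutation $\pi$ of the terms preserves $I$ and $L$, fixes every term of $\mathcal C$, $G$ and $Q$, and sends all terms of $G'$ into $D$. Validity and evaluation are invariant under such permutations. So $\pi G'$ is valid, and
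$$[\![Q]\!]_{\pi G'}=\pi[\![Q]\!]_{G'}\ne\pi[\![Q]\!]_G=[\![Q]\!]_G.$$
If $Q$ is flat, then $\pi G'$ adds at most $k$ triples by Proposition 1(b). Hence $\pi G'\in\mathit{ext}(Q,\mathcal C,G)$. $\square$

**Corollary 1 (Upper Bounds).** Completeness entailment for shallow queries is in $\mathsf C_=\mathsf P^{\mathsf{NP}}$. It is in $\Pi^P_2$ if $v$ is bounded by a constant. For fixed $Q$ and $\mathcal C$, it is

- in coNP;
- decidable in time $|G|^{O(\log|G|)}$ if $Q$ is flat;
- in P if $Q$ is flat and has no hidden variables.

*Proof.* The set $D$ has polynomial size, and hence so does every graph over $D$. With an NP oracle, one can decide in polynomial time whether such a graph is valid and whether a given pair is a solution over it.

Write $a(H,\rho)$ for the multiplicity of $\rho$ in $[\![Q]\!]_H$. We apply the usual sum-of-squares argument for exact counting classes (cf. [6]). By Theorem 1, the entailment holds exactly when $\sum(a(G',\rho)-a(G,\rho))^2=0$, that is, when
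$$\sum_{G',\rho}\bigl(a(G',\rho)^2+a(G,\rho)^2\bigr)=\sum_{G',\rho}2\,a(G',\rho)\,a(G,\rho).$$
Here $G'$ ranges over $\mathit{ext}(Q,\mathcal C,G)$, and $\rho$ over the partial mappings from $W$ to $D$. Each side counts tuples consisting of $G'$, $\rho$, one bit and two solutions. These tuples have canonical encodings of polynomial length, recognizable in $\mathsf P^{\mathsf{NP}}$. So both sides are in $\#\mathsf P^{\mathsf{NP}}$.

If $v$ is bounded, non-entailment is verified by guessing $G'$ and $\rho$ and computing both multiplicities with the oracle. At most $b|D|^v$ pairs must be examined.

If $Q$ and $\mathcal C$ are fixed, validity and evaluation take polynomial time, which gives the coNP bound. For flat $Q$ there are at most $(|D|^3+1)^k$ graphs to try. Here $|D|=O(|G|)$ and $k=O(\log|G|)$, and $k$ is constant when $v=0$. $\square$

A BGP with all its variables selected is a flat query with $v=0$. The $\Pi^P_2$ bound is therefore tight, by the hardness of BGP completeness [1, Corollary 1].

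## 5 Lower Bounds

This section shows that the bounds for flat queries are attained by simple queries. It then settles the data complexity of shallow queries.

### 5.1 Combined Complexity

**Theorem 2 (Combined Complexity).** Completeness entailment is $\mathsf C_=\mathsf P^{\mathsf{NP}}$-complete for simple, for flat and for shallow queries. Hardness holds for a fixed graph and a fixed set of SP-statements.

*Proof.* Membership is Corollary 1. For hardness, let $f_0,f_1\in\#\mathsf P^{\mathsf{NP}}$ and let $z$ be an input. In polynomial time we can construct circuits $\phi_0,\phi_1$ on common bit vectors $x,y$ such that
$$f_i(z)=|\{x\mid\text{no }y\text{ satisfies }\phi_i(x,y)\}|.$$
This is the known identity $\#\mathsf P^{\mathsf{NP}}=\#\cdot\mathsf{coNP}$ (see [7]). To obtain it, encode an accepting run by its choices, its oracle answers and the lexicographically least certificate of each positive answer, padded with zeros. Failing to be such an encoding is an NP property of $x$.

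The graph $G$ contains $(\mathit{bit},\mathit{val},0)$, $(\mathit{bit},\mathit{val},1)$ and $(\mathit{switch},\mathit{on},0)$. For $\alpha,\beta\in\{0,1\}$, it also contains
$$(\mathit{nand},\mathit{row},r_{\alpha\beta}),\quad(r_{\alpha\beta},\mathit{in}_1,\alpha),\quad(r_{\alpha\beta},\mathit{in}_2,\beta),\quad(r_{\alpha\beta},\mathit{out},1-\alpha\beta).$$
The set $\mathcal C$ has an SP-statement for every subject–predicate pair of $G$ except $(\mathit{switch},\mathit{on})$.

Build a circuit of NAND gates for
$$\theta(c,d,x,y)=\bigl(\neg c\wedge(d\vee\phi_0(x,y))\bigr)\vee\bigl(c\wedge\phi_1(x,y)\bigr).$$
Give each input and each gate a variable, using the constant 1 instead for the output gate. Define two BGPs.

- $P$ contains $(\mathit{switch},\mathit{on},?c)$, $(\mathit{bit},\mathit{val},?c)$ and all $(\mathit{bit},\mathit{val},?x_j)$.
- $N$ contains $(\mathit{switch},\mathit{on},?d)$, $(\mathit{bit},\mathit{val},?d)$ and all $(\mathit{bit},\mathit{val},?y_j)$. For each gate $g$ with inputs $g_1,g_2$, it also contains $(\mathit{nand},\mathit{row},?r_g)$, $(?r_g,\mathit{in}_1,?g_1)$, $(?r_g,\mathit{in}_2,?g_2)$ and $(?r_g,\mathit{out},?g)$.

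Let $Q$ have $W=\emptyset$ and the block $(P,\neg\mathrm{EXISTS}(N))$. Over any valid extension, the input variables take only the values 0 and 1, and the gate patterns can be matched exactly when $\theta$ is true.

If the extension lacks $(\mathit{switch},\mathit{on},1)$, then $c=d=0$, and $Q$ has $f_0(z)$ solutions. If it contains that triple, then $d=1$ eliminates every mapping with $c=0$, and there are $f_1(z)$ solutions with $c=1$. Valid extensions of both kinds exist. So $Q$ is complete exactly when $f_0(z)=f_1(z)$. $\square$

### 5.2 Data Complexity

We return to the query $Q_0$ of Section 2. Let $\mathcal C_0$ contain $C_1,C_2,C_3$, which are the statements $\mathit{Compl}(\{(?x,p,?y)\})$ for $p\in\{\mathit{post},\mathit{heldBy},\mathit{yieldsTo}\}$, and also
$$C_4=\mathit{Compl}(\{(?x,\mathit{clash},?y),(?x,\mathit{is},\mathit{aboard}),(?y,\mathit{is},\mathit{aboard})\}).$$
We use ETH in the following equivalent form [8]: satisfiability of 3-CNF formulas with $r$ clauses cannot be decided in time $2^{o(r)}$.

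**Theorem 3 (Data Complexity of Flat Queries).** For the fixed query $Q_0$ and the fixed set $\mathcal C_0$:

(a) Under ETH, $\mathcal C_0,G\models\mathit{Compl}(Q_0)$ cannot be decided in time $|G|^{o(\log|G|)}$.

(b) Unconditionally, there are arbitrarily large graphs $G$ that have counterexamples, all of which add at least $(1-o(1))\log|G|$ triples.

*Proof.* Let $\ell\ge1$, and let $A_1,\dots,A_\ell$ be disjoint finite sets of fresh IRIs. Equip their union $A$ with a linear order and a symmetric, irreflexive *clash* relation. For $S\subseteq\{1,\dots,\ell\}$, write $A_S=\bigcup_{j\in S}A_j$.

The graph $G$ contains the clash triples and $(\mathit{jon},\mathit{is},\mathit{aboard})$. It also describes the following distinct posts of the ferry.

- For each $S$ of even size, there is one post that is held by Jon and yields to every element of $A_S$.
- For each $S$ of odd size and each $a\in A_S$, there is one post that is held by $a$ and yields to every element of $A_S$ smaller than $a$.

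Given a valid extension, let $X$ be the set of elements of $A$ that are aboard. None of them is aboard in $G$, so $C_4$ forces $X$ to be clash-free. Conversely, putting any clash-free $X\subseteq A$ aboard gives a valid extension. By $C_1,C_2,C_3$, the only possible answer is the ferry, and its multiplicity depends only on $X$.

Let $z_j=1$ if $X\cap A_j=\emptyset$, and $z_j=0$ otherwise. An even set $S$ contributes $\prod_{j\in S}z_j$ solutions. For an odd set $S$, a post gives a solution exactly when its holder is the least element of $X\cap A_S$. So an odd set contributes $1-\prod_{j\in S}z_j$. The multiplicity is therefore
$$2^{\ell-1}+\sum_S(-1)^{|S|}\prod_{j\in S}z_j=2^{\ell-1}+\prod_{j=1}^{\ell}(1-z_j).$$
Over $G$ it equals $2^{\ell-1}$. Hence a valid extension is a counterexample exactly when $X$ meets every $A_j$.

For (b), take singletons $A_j$ and no clashes. Then $|G|=O(\ell^22^\ell)$, counterexamples exist, and each adds at least $\ell$ triples.

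For (a), take a 3-CNF formula with $r$ clauses. Split the clauses into $\ell=\lceil\sqrt r\rceil$ groups of at most $\ell$ each. Let $A_j$ have one element for every assignment to the variables of group $j$ that satisfies this group, so that $|A_j|\le8^\ell$. Two elements clash if their assignments disagree on a variable.

The formula is satisfiable exactly when some clash-free set meets every $A_j$, that is, when the entailment fails. The graph has size $2^{\Theta(\ell)}$ and can be built in time $2^{O(\ell)}$. An algorithm running in time $|G|^{o(\log|G|)}$ would thus decide satisfiability in time $2^{o(\ell^2)}=2^{o(r)}$. $\square$

Under ETH, this fixed problem is neither in P nor coNP-hard, since coNP-hardness and Corollary 1 would give a quasi-polynomial algorithm for satisfiability. Shallow queries behave differently.

**Proposition 2 (Data Complexity of Shallow Queries).** There is a fixed shallow query whose completeness entailment problem is coNP-complete, already for $\mathcal C=\emptyset$.

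*Proof.* With $c$ ranging over three colours, let
$$\psi=\bigvee_c(?x,\mathit{col},c)\ \wedge\ \bigvee_c(?y,\mathit{col},c)\ \wedge\ \bigwedge_c\neg\bigl((?x,\mathit{col},c)\wedge(?y,\mathit{col},c)\bigr).$$
Take $W=\emptyset$ and the single block $(\emptyset,\neg\mathrm{EXISTS}(\{(?x,\mathit{edge},?y)\},\neg\psi))$. Let $G$ be a non-empty set of *edge* triples between IRIs. The query has no answer over $G$, and it has an answer over some extension exactly when $G$ is 3-colourable. Membership in coNP is Corollary 1. $\square$

## 6 Limits of Decidability

Theorem 1 relies on keeping duplicates, on requiring equality of the answers, and on restricting nested tests. None of the three can be dropped.

**Theorem 4 (Undecidability).** There are a fixed set $\mathcal C$ of statements and a fixed simple query $Q$, with $W=\emptyset$ and block $(P,\neg\mathrm{EXISTS}(N))$, for which each of the following properties of $G$ is undecidable:

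(a) completeness of $Q$ with DISTINCT, that is, under set semantics;

(b) soundness of $Q$, meaning that $[\![Q]\!]_G$ is a sub-bag of $[\![Q]\!]_{G'}$ for every valid extension $G'$;

(c) completeness, under bag semantics, of the query with the empty BGP and the filter `EXISTS { P FILTER NOT EXISTS { N } }`.

*Proof.* A domino system is a finite set of tiles with relations specifying the permitted horizontal and vertical neighbours. By the theorem of Berger and Gurevich–Koryakov [9, Section 3.1], no decidable set contains all systems that tile $\mathbb N^2$ periodically while excluding all systems that do not tile $\mathbb N^2$.

Let $P=\{(?x,\mathit{right},?y),(?x,\mathit{up},?z)\}$, and let $N$ be the union of
$$\begin{aligned}N_1&=\{(?y,\mathit{up},?u),(?z,\mathit{right},?u)\},&N_2&=\{(?y,\mathit{right},?y')\},\\ N_3&=\{(?x,\mathit{tile},?t),(\mathit{tiles},\mathit{has},?t)\},&N_4&=\{(?z,\mathit{up},?z')\}.\end{aligned}$$
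The set $\mathcal C$ consists of $\mathit{Compl}(\{(\mathit{tiles},\mathit{has},?t)\})$, the statement
$$\mathit{Compl}(\{(?x,\mathit{right},?y),(?x,\mathit{tile},?t),(?y,\mathit{tile},?t'),(?t,\mathit{badH},?t')\}),$$
and its analogue with *up* and *badV*.

For a given domino system, $G$ contains $(\mathit{tiles},\mathit{has},t)$ for each tile $t$, and a *badH* or *badV* triple for each forbidden horizontal or vertical pair. It also contains $(c_{00},\mathit{right},c_{10})$ and $(c_{00},\mathit{up},c_{01})$. As $G$ has no *tile* triple, $Q$ has exactly one solution over $G$. So each of (a), (b) and (c) fails exactly when $Q$ has no solution over some valid extension.

Suppose the system has a periodic tiling. Then it tiles a torus $\mathbb Z_p^2$ with $p\ge2$. Add this torus to $G$, with nodes $c_{ij}$ and its *right*, *up* and *tile* triples. The extension is valid, because it adds no *has* triple and the other two statements have no match. Every match of $P$ extends to $N$, so $Q$ has no solution.

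Conversely, suppose $Q$ has no solution over a valid extension $G'$. Then every match of $P$ in $G'$ extends to $N$. We define a map $g$ on $\mathbb N^2$ that sends horizontal and vertical steps to *right* and *up* triples, one antidiagonal at a time. Start with $g(i,j)=c_{ij}$ for $i+j\le1$.

Assume $g$ is defined for $i+j\le d+1$. For each $(i,j)$ with $i+j=d$, choose a witness $\nu$ for the match $(g(i,j),g(i+1,j),g(i,j+1))$ of $P$. Set $g(i+1,j+1)=\nu(?u)$ and $\tau(i,j)=\nu(?t)$. If $j=0$, set $g(d+2,0)=\nu(?y')$. If $i=0$, set $g(0,d+2)=\nu(?z')$. This defines each point of the next antidiagonal once and supplies its incoming edges.

By the first statement, every $\tau(i,j)$ is a tile. The other two statements have no match in $G'$, since a match would have to lie in $G$. So $\tau$ tiles $\mathbb N^2$.

A decision procedure for (a), (b) or (c) would therefore separate the two classes of domino systems. $\square$

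Each $N_i$ has exactly one variable outside $P$, and these variables are distinct. In (c), the inner test can thus be replaced by $\bigvee_i\neg\mathrm{EXISTS}(N_i)$. So one own variable per nested test suffices for undecidability, while Theorem 1 covers nested tests with none.

## 7 Related Work

Completeness statements for RDF were introduced by Darari et al. [3], following relational work such as that of Razniewski and Nutt [10]. The closest results to ours are in [1,2]. The saturation algorithm of [1] instantiates the parts of a BGP that are known to be complete. The scenario of Section 2 shows why completeness of the constituent patterns is not necessary in our setting.

For negation, Darari, Razniewski and Nutt [4] gave sufficient conditions, independent of the graph, for the computed answers to be exactly the certain and the possible ones. The reduction from soundness to conjunctive completeness is in [2]. Our bounds for flat queries without projection are close to that work and are listed mainly for comparison. Theorem 4(b) shows that no computable reduction of this kind exists for the soundness of projected answers over a given graph. In a related model with master data, Fan and Geerts [11] proved completeness decidable for positive existential queries and undecidable for first-order queries.

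Bounded counterexamples are also a tool for query equivalence. Cohen, Nutt and Sagiv [12] use them for aggregate queries with negated atoms. There, whether a mapping is a solution depends on boundedly many facts, which is false for NOT EXISTS with variables of its own. Cohen [13] bounds distinguishing databases for queries that mix set and bag semantics, starting from a characterization by homomorphisms.

The branching in Lemma 1 is the standard search tree for hitting sets, and it also appears in proofs of Håstad's switching lemma [14]. For $s=1$, the bound in Example 1 is an instance of the known fact that a shifted sparse polynomial has a monomial of logarithmic support (cf. [15]). Problems with logarithmic-size witnesses were studied by Papadimitriou and Yannakakis [16]. Grouping clauses as in Theorem 3 and encoding grids as in Theorem 4 are standard devices.

## 8 Discussion

*OPTIONAL.* Well-designed patterns can be represented as trees of BGPs [17]. A mapping is a solution exactly when it matches a rooted subtree and cannot be extended to any child of that subtree. The subtree is unique: if two subtrees qualified, one of them would contain a matched child of the other. A projected tree with $r$ nodes is therefore bag-equivalent to a flat query with at most $2^r$ blocks. Our parameter $s$ depends only logarithmically on the number of blocks, so Theorem 1 applies with $s$ linear in the size of the tree.

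*Conditional Statements.* Proposition 1 uses only the downward closure of validity, and its bound does not depend on $\mathcal C$. The conditional statements $\mathit{Compl}(P_1\mid P_2)$ of [3] require $\mu P_1\subseteq G$ whenever $\mu(P_1\cup P_2)\subseteq G'$. This notion of validity is downward closed and invariant under renaming fresh terms. It can be checked in coNP, and in polynomial time for fixed statements. Theorem 1 and Corollary 1 therefore hold for conditional statements too.

## 9 Conclusions and Future Work

Under bag semantics, completeness entailment remains decidable when conjunctive queries are extended with union, projection and unnested negation. Lost and gained solutions can cancel, but if the cancellation ever fails, it fails after logarithmically many added triples. The resulting bound on combined complexity is tight, and so is the bound on data complexity under ETH.

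Our algorithm is enumerative, and we have not evaluated it experimentally. A natural next step is to guide its search with the indexing of SP-statements from [1]. Property paths in queries also remain to be treated, since their witnesses have unbounded size and Lemma 1 does not apply to them with a fixed $s$.
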